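# Exact Optimal Transport between Empirical Measures in Almost Quadratic Time for Arbitrary Real Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal transport (OT) problem between two probability measures with at most $n$ atoms. The known near-quadratic complexity bounds grow with the inverse accuracy or with the bit length of the costs. For arbitrary real costs, the best known exponent for an exact solution has remained 3, that of the Hungarian method. We give a Las Vegas algorithm that computes an exactly optimal plan and optimal dual potentials in $n^{2+o(1)}$ expected arithmetic operations and comparisons. The bound holds for every real cost matrix, provided that the marginals have a common denominator of size $n^{O(1)}$. This covers all pairs of empirical measures and, in particular, the assignment problem. The exponent 2 is optimal. The algorithm follows a dual regularization path through as many as $\widetilde O(n^2)$ scales of the costs, and shows that all scales together cost little more than one reading of the matrix.

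## 1 Introduction

Entropic regularization (Cuturi, 2013) made it possible to approximate OT in time nearly linear in the size of the cost matrix (Altschuler et al., 2017). Much of the later work concerns the dependence on the additive accuracy $\varepsilon$. For bounded costs, Dvurechensky et al. (2018) proved a bound of $\widetilde O(n^2\varepsilon^{-2})$ for Sinkhorn. Lin, Ho and Jordan (2019) proved the same bound for Greenkhorn. They also obtained $\widetilde O(n^{7/3}\varepsilon^{-4/3})$ and $\widetilde O(n^{5/2}\varepsilon^{-1})$ for accelerated methods, trading a power of $n$ for a power of $1/\varepsilon$. The bound $\widetilde O(n^2\varepsilon^{-1})$ was reached by Blanchet et al. (2018), Quanrud (2019) and Jambulapati et al. (2019).

Network flow methods make this dependence logarithmic. Examples include cost scaling (Gabow and Tarjan, 1989), interior-point methods (van den Brand et al., 2020, 2023; Chen et al., 2022), and the combinatorial algorithm of Haeupler et al. (2026). For polynomially bounded integer data, the recent ones solve OT exactly in $n^{2+o(1)}$ time. Their bounds deteriorate as the number of significant bits in the costs grows.

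Removing the dependence altogether has so far cost a factor of $n$. The Hungarian method (Kuhn, 1955; Edmonds and Karp, 1972) solves the assignment problem with real costs in $O(n^3)$ operations, and Orlin (1993) solves general OT in $\widetilde O(n^3)$. To our knowledge, no bound of the form $n^{3-\Omega(1)}$ was known even for uniform marginals. The corresponding barrier was recently broken for shortest paths with negative real weights, which reduce to assignment (Fineman, 2024; Li et al., 2026). We show that, for empirical measures, no trade between dimension and accuracy is needed.

**Theorem 1.1.** *Fix $K\ge1$. Let $C$ be any real cost matrix. Let $r,c$ be probability vectors with at most $n$ entries, given as integer multiples of $1/U$ for an integer $U\le n^K$. There is a randomized algorithm that always returns an optimal transportation plan and optimal dual potentials. Its expected number of arithmetic operations and comparisons is $n^{2+o(1)}$, uniformly in $C$.*

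**Contributions.** We use a logarithmic barrier with inverse regularization parameter $\tau$, and repeatedly double $\tau$. Even after uneventful scales are skipped, $\widetilde O(n^2)$ doublings may remain. An average doubling must therefore take $n^{o(1)}$ time. The proof has three parts.

1. We maintain an exact representation of the costs modulo dual potentials. Summed over all doublings, only $n^{2+o(1)}$ of its entries are large enough to matter.
2. We give a local procedure for doubling $\tau$. Its cost is proportional, up to $n^{o(1)}$, to the number of those entries plus a normalized primal gap. This holds even when the entries are polynomially larger than the dual slacks.
3. We prove that the normalized primal gaps along the entire path sum to $n^{2+o(1)}$, regardless of the range of the costs.

We use two external results: the minimum-ratio cut data structure of van den Brand et al. (2024), and an almost-linear maximum flow algorithm. Descending a dual barrier along minimum-ratio cuts also comes from van den Brand et al. (2024). Discarding variables with large reduced cost goes back to Tardos (1985), and skipping uneventful parts of a central path to Vavasis and Ye (1996). Section 3 uses the random orders of Cohen (1997) and, as in Baswana et al. (2012), the fact that a random choice survives many deletions. The shrinking step in Section 4 adapts relaxed greedy approximation (Jones, 1992).

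**Organization.** Section 2 introduces the barrier and the data structure. Section 3 constructs the representation of the costs. Section 4 presents the centering and doubling procedures. Section 5 proves Theorem 1.1, and Section 6 concludes.

**Notation.** For a vector $z$ on the vertices of a directed graph and an arc $e=(i,j)$, let $(dz)_e=z_j-z_i$. For positive weights $u$, let $\|v\|_u=\sum_eu_e|v_e|$. Hidden constants may depend on $K$, and $n$ is assumed sufficiently large. We count additions, subtractions, multiplications, divisions and comparisons. We only round numbers of magnitude $n^{O(1)}$, which is done by binary search.

## 2 Problem Setup

### 2.1 Linear programming representation

Remove atoms of zero mass and multiply the marginals by $U$. A *plan* is then a nonnegative matrix with integer row sums $Ur$ and column sums $Uc$. We regard its entries as edges directed from rows to columns. Every plan is a convex combination of integral plans supported inside its support. The quantity $\langle X,dz\rangle$ is the same for all plans $X$ and is determined by the marginals.

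For the analysis, fix an integral optimal plan $X^\star$ and an optimal dual solution $z^\star$. Thus
$$C^\star:=C-dz^\star\ge0,\qquad \langle X^\star,C^\star\rangle=0.$$
The *price* of an edge is
$$\gamma_e:=\min\{\langle X,C^\star\rangle: X\text{ is an integral plan with }X_e\ge1\}.$$
It is finite and satisfies $\gamma_e\ge C_e^\star$. Write $E(x)=\{e:\gamma_e\le x\}$. These objects are unknown to the algorithm and do not depend on its random choices.

### 2.2 Minimum-ratio cuts

The following is the data structure of van den Brand et al. (2024, Section 3), specialized to polynomial parameters.

**Theorem 2.1.** *There are $\alpha=n^{o(1)}$ and a deterministic data structure with the following properties. It stores a directed graph of size $n^{O(1)}$, capacities $u_e\in[n^{-O(1)},n^{O(1)}]$, a vertex gradient $g$ with zero sum, vertex potentials, and a threshold $\zeta'>0$.*

1. *It supports inserting a vertex, inserting or deleting an arc, transferring gradient between two vertices, and reading a potential.*
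2. *It maintains an implicit vertex set $S$ and returns $\langle g,\mathbf 1_S\rangle$ and a number $u_S\ge\|d\mathbf 1_S\|_u$. Their ratio satisfies*
$$-\frac{\langle g,\mathbf 1_S\rangle}{u_S}\ge\frac1\alpha\max_{dz\ne0}\frac{|\langle g,z\rangle|}{\|dz\|_u}.$$
3. *A step of length $x\le1$ adds $(x/u_S)\mathbf 1_S$ to the potentials. The structure then reports a set of arcs. This set includes every arc $e$ whose potential difference has changed by at least $\zeta'/u_e$ since it was inserted or last reported. In total, $t$ steps produce at most $\alpha t/\zeta'$ reports.*

*Over $n^{O(1)}$ operations, the amortized time per operation or report is at most $\alpha$.*

Our gradients sum to zero on each connected component. A disconnected graph can therefore be joined by a star of negligible capacity, at the cost of a factor 2 in $\alpha$. We take $\alpha$ to be an integer with $\alpha\ge\log n$.

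We fix the parameters
$$Z=nU,\qquad P=Z^{10},\qquad W=Z^{20},\qquad\delta=Z^{-30},\qquad Q=Z^{40}.$$
Let $B=\lceil\exp\sqrt{\log n\log\alpha}\,\rceil$, and let $L$ be the least integer with $B^L\ge Z^{62}$. Set
$$\kappa_j=B^{-3}\alpha^{-4j},\qquad\kappa=\kappa_{L+1},\qquad\beta=B^{-2},\qquad\zeta=\kappa/\alpha^2,\qquad\zeta'=\beta\zeta/100.$$
We have $B\ge\alpha^3$ and $L\log\alpha=O(\sqrt{\log n\log\alpha})$. Hence $1/\zeta'=n^{o(1)}$.

### 2.3 Properties of the dual barrier

A *state* consists of a set $E$ of live edges, a parameter $\tau\ge0$, and slacks $s\in\mathbb R^E$. Define
$$w(x)=\frac1{\max\{x,1/W\}},\qquad\varphi(x)=\int_x^Pw(x')\,dx',\qquad\Phi(s)=\sum_{e\in E}\big(X_e^\star s_e+\varphi(s_e)\big).$$
Thus $\varphi(x)=\log(P/x)$ for $x\ge1/W$, and $\varphi$ is linear below $1/W$.

**Definition 1.** A state is *valid* if

- $E$ contains every edge with $\tau\gamma_e\le1$;
- on $E$ we have $s=\tau C^\star+dz+\eta$ for some $z$ and some $\eta$ with $\|\eta\|_\infty\le2$.

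It is *centered* if $s\le2P$ and
$$|\langle X^\star-w(s),dz\rangle|\le2\kappa\|dz\|_{w(s)}\quad\text{for all }z.\tag{1}$$

In a valid state $X^\star$ is supported on $E$, and every plan $X$ on $E$ satisfies
$$\big|\langle X-X^\star,s\rangle-\tau\langle X,C^\star\rangle\big|\le4U.\tag{2}$$

**Lemma 2.2.** *In a valid centered state, $s\ge1/(2U)$, and there is a plan $X$ on $E$ with $|X_es_e-1|\le2\kappa$ for all $e\in E$. Moreover,*
$$\tau\gamma_e\le Q\ \ (e\in E),\qquad\Phi(s)\le Z^3,\qquad\tau\sum_{e\in E}C_e^\star/s_e\le Z^3.$$

*Proof.* By duality between weighted $\ell_1$ and $\ell_\infty$ norms, (1) gives a vector $X$ with the marginals of $X^\star$ and $|X_e-w(s_e)|\le2\kappa w(s_e)$. It is positive, so it is a plan. Since $X_e\le U$, we have $w(s_e)\le2U<W$. Hence $w(s_e)=1/s_e$.

For $e\in E$, some integral plan $X'$ in a decomposition of $X$ has $X'_e\ge1$. Then (2) gives $\tau\gamma_e\le2PU+4U\le Q$. Finally, $\langle X,s\rangle\le2n^2$. By (2), both $\langle X^\star,s\rangle$ and $\tau\langle X,C^\star\rangle$ are at most $2n^2+4U$. The last two bounds follow. ∎

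**Lemma 2.3.** *Suppose a valid state has $\Phi(s)\le Z^5$ and $s\le Z^{16}$. Deleting an edge with $s_e\ge P/2$ preserves validity and increases $\Phi$ by at most $6\log Z$.*

*Proof.* Suppose that $\tau\gamma_e\le1$, and let $X'$ attain $\gamma_e$. Every edge in its support has price at most $\gamma_e$ and is therefore live. By (2),
$$\sum_{f\in E}\big(X'_fs_f+\varphi(s_f)\big)\le Z^5+4U+1.$$
Every summand is at least $-6\log Z$; for negative $s_f$, use $W\ge U$. The summand for $e$ is at least $P/2-6\log Z$, a contradiction. Thus $\tau\gamma_e>1$. The term removed from $\Phi$ is also at least $-6\log Z$. ∎

By these lemmas, an edge is deleted when $\tau$ is within a polynomial factor of $1/\gamma_e$. The deletion order is thus nearly fixed in advance.

## 3 A Sparse Representation of the Costs

The *signed cost* of a walk adds $C_e$ when $e$ is traversed forwards and subtracts it otherwise. For a closed walk, replacing $C$ by $C^\star$ does not change the signed cost. We represent the costs through closed walks that rarely contain an edge close to deletion.

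### 3.1 Construction

Let $N\le2n$ be the number of vertices. Put $D=\lceil\sqrt{\log n}\rceil$ and $A=\lceil10N^{1/D}\log n\rceil$. For each of $A$ repetitions, draw independent random orders $\xi_0,\dots,\xi_{2D-1}$ of the vertices. A *layer* $\omega$ consists of a repetition and a radius $h\in\{1,\dots,2D\}$.

Consider walks $i_0,\dots,i_h=i$ in the undirected live graph, where a step may also stay in place at zero cost. The *label* of $i$ in layer $\omega$ is the walk that lexicographically minimizes
$$\big(\xi_0(i_0),\ \xi_{h-1}(i_{h-1}),\ \xi_{h-2}(i_{h-2}),\ \dots,\ \xi_1(i_1)\big).$$
We call $i_0$ its *root* and write $\pi_\omega(i)$ for its signed cost. The root is the $\xi_0$-first vertex within distance $h$ of $i$. The label extends the label of $i_{h-1}$ at radius $h-1$, where labels at radius zero are trivial walks.

An edge is *covered* if its endpoints have the same root in some layer. Assign each covered edge to one such layer. Let $T$ be a spanning forest of the subgraph formed by all labels and all uncovered edges. Choose $\pi$ with $d\pi=C$ on $T$.

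We now form an auxiliary graph $G'$. It contains the original vertices, a copy $(i,\omega)$ of each vertex in each layer, and a vertex $[e]$ for each live edge. Its arcs are the live edges and additional arcs called *links*. Each link $\ell$ has a real value $a_\ell$.

- There is a link from $i$ to $(i,\omega)$ with value $\pi(i_0)+\pi_\omega(i)-\pi(i)$, where $i_0$ is the root.
- An edge $e=(i,j)$ assigned to $\omega$ runs from $(i,\omega)$ to $[e]$. There is a link from $(j,\omega)$ to $[e]$ with value $C_e+\pi_\omega(i)-\pi_\omega(j)$.
- An uncovered edge $e=(i,j)$ runs from $i$ to $[e]$. There is a link from $j$ to $[e]$ with value $C_e-(d\pi)_e$.

There are at most $2n^2$ links. They form a forest of depth two rooted at the original vertices.

**Lemma 3.1.** *Every link value is the signed cost of a closed walk of at most $3n$ live edges. For every live edge, $C_e-(d\pi)_e$ is a signed sum of at most three link values. There is a potential $\bar z$ on $G'$ with $d\bar z=C^\star$ on edges and $d\bar z=a$ on links.*

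*Proof.* For the three kinds of link, the closed walk consists respectively of a label and a path in $T$, an edge and two labels, or an edge and a path in $T$.

For a covered edge $e=(i,j)$, add the values of the links entering $[e]$ and $(j,\omega)$, and subtract the value of the link entering $(i,\omega)$. The result is $C_e-(d\pi)_e$. For an uncovered edge, its own link has this value.

Set $\bar z=\pi-z^\star$ on the original vertices and extend it along the links using their values. Its difference across $e$ is $(d\pi-dz^\star)_e+C_e-(d\pi)_e=C_e^\star$. ∎

### 3.2 Complexity analysis

**Lemma 3.2.** *Consider iterations with live sets $E_t$ and positive parameters $\tau_t$, possibly depending on the random orders. Suppose that $\tau_{t+1}\ge2\tau_t$ and*
$$E\big(1/(Q\tau_t)\big)\subseteq E_{t+1}\subseteq E_t\subseteq E(Q/\tau_t).\tag{3}$$
*Let $k_t$ be the number of links for $E_t$ with $\tau_t|a_\ell|\ge\delta$, and suppose $k_t\ge1$. Then there are $O(n^2\log n)$ iterations. Both $\sum_tk_t$ and the total cost of maintaining $G'$, with its links in a heap ordered by $|a_\ell|$, have expectation at most $n^{2+o(1)}$.*

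*Proof.* Call an edge *active* in iteration $t$ if $1/Q<\tau_t\gamma_e\le Q$. Each edge is active in $O(\log n)$ iterations. If the closed walk of a link contains no active edge, then
$$\tau_t|a_\ell|\le3n/Q<\delta.\tag{4}$$
Every iteration therefore has an active edge, which bounds the number of iterations.

*Changes of labels.* Fix a vertex and a layer, and follow the label in the deterministic decreasing family of graphs $E(x)$. The first element of a decreasing family of subsets of $N$ vertices, under an independent random order, takes at most $1+\log N$ values in expectation. This applies to the root $i_0$.

Condition on $\xi_0$ and consider an interval in which $i_0$ is constant. The admissible choices for $i_{h-1}$ form a decreasing family independent of $\xi_{h-1}$, so the same bound applies. Repeating this argument for $i_{h-2},\dots,i_1$ bounds the expected number of changes of the label by $(1+\log N)^{2D}=n^{o(1)}$.

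Call the label *stable* in iteration $t$ if it is the same in the two outer graphs of (3). A label is a minimum over the available walks. A stable label is therefore the same in every intermediate graph, and it contains no active edge. Each change along $E(x)$ makes a label unstable in $O(\log n)$ iterations, however the $\tau_t$ are chosen. If $I_t$ counts the unstable labels, then
$$\mathbb E\sum_tI_t\le n^{1+o(1)}.\tag{5}$$

*Coverage.* Fix an edge $(i,j)$ of $E(x)$, and let $\mathcal B_h$ be the ball of radius $h$ about $i$. For some $h\le2D-2$ we have $|\mathcal B_{h+2}|\le N^{1/D}|\mathcal B_h|$. With probability at least $N^{-1/D}$, the $\xi_0$-first vertex of $\mathcal B_{h+2}$ lies in $\mathcal B_h$. It is then the root of both $i$ and $j$ at radius $h+1$.

There are at most $n^2+1$ distinct graphs $E(x)$. With probability $1-O(n^{-6})$, all their edges are covered. On this event, any edge of $E_t$ or $E_{t+1}$ whose endpoints have only stable labels in iteration $t$ is covered.

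*Large links.* Assume this event. By (4), the link entering $[e]$ contributes to $k_t$ only if $e$ is active or an endpoint has an unstable label. If $I_t=0$, then $T$ contains no active edge, so no link entering a vertex copy contributes. There are $n^{1+o(1)}$ vertex copies. Hence
$$k_t\le\#\{\text{active edges}\}+n^{1+o(1)}I_t.$$

*Maintenance.* For each vertex and layer of radius $h$, keep the vertex and its neighbors in a heap. Order them by the $\xi_0$-rank of their root at radius $h-1$, and then by $\xi_{h-1}$. A deletion costs $n^{o(1)}$ heap operations.

Between iterations, recompute affected labels in increasing order of radius. A changed label requires $n^{1+o(1)}$ operations to update the neighboring heaps, assignments and edge links. If a label changes or an uncovered edge is deleted, recompute $T$, $\pi$ and the links depending on $\pi$. Changed labels are unstable, and there are at most $nI_t$ uncovered edges. Apart from deletions, the update thus costs $n^{1+o(1)}I_t$.

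Initialization costs $n^{2+o(1)}$, and (5) gives both bounds on the coverage event. Outside that event an iteration costs at most $n^{2+o(1)}$, which contributes $o(1)$ to the expectations. ∎

## 4 Following the Regularization Path

We use two copies of the structure in Theorem 2.1: $\mathcal D$ on the live graph and $\mathcal D'$ on $G'$. The slack $s_e$ is stored as a constant plus the potential differences across $e$ in both copies.

Each edge also has an explicit estimate $\sigma_e$. To *refresh* the edge, read $s_e$, set $\sigma_e=s_e$, and reinsert it into both copies with capacity $w(\sigma_e)$. We refresh an edge when it is reported. We also refresh it when its layer changes, adjusting its stored constant so that $s_e$ is preserved. Outside the doubling procedure this maintains
$$w(\sigma_e)|s_e-\sigma_e|\le2\zeta'.\tag{6}$$
The gradient in $\mathcal D$ is defined by $\langle g,z\rangle=\langle X^\star-w(\sigma),dz\rangle$, which requires only the marginals. Outside the doubling procedure, $\mathcal D'$ has zero gradient and all links have capacity $W$.

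### 4.1 Centering

> **Algorithm 1: Center**
>
> 1. Delete all edges with $\sigma_e\ge P$.
> 2. If the ratio returned by $\mathcal D$ is less than $\kappa/\alpha$, stop.
> 3. Take a step of length $\zeta$ in $\mathcal D$, refresh the reported edges, and return to line 1.

**Lemma 4.1.** *From a state satisfying the assumptions of Lemma 2.3, Center reaches a valid centered state. Each step decreases $\Phi$ by at least $\kappa\zeta/(2\alpha)$ and changes the vector $\log w(s)$ by at most $2\zeta$ in $\ell_1$.*

*Proof.* A step changes $s$ by a potential difference of $w(\sigma)$-norm at most $\zeta$. Since $1/w$ is 1-Lipschitz, (6) gives $w(s_e)=(1\pm2\zeta)w(\sigma_e)$ throughout the step. The change in $\Phi$ is at most $-\zeta\kappa/\alpha+2\zeta^2$. The bound on $\log w(s)$ follows from $|(\log w)'|\le w$.

Lemma 2.3 applies to every deletion, because in a valid state the total increase from deletions is $O(n^2\log Z)$ and its proof tolerates this addition to $Z^5$. The function $\Phi$ is bounded below, so the procedure stops. At that point Theorem 2.1 and (6) give (1) and $s\le2P$. ∎

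### 4.2 Algorithmic procedure for doubling

We start from a valid centered state with slacks $s^0$. Our goal is to add $\tau C^\star$ to the slacks, modulo a potential difference, with little increase in $\Phi$. The estimates $\sigma$ remain frozen until the procedure ends. By Lemma 2.2 and (6), $\sigma_e\ge1/(3U)$ and $w(\sigma_e)=1/\sigma_e$.

Round $\tau a_\ell$ towards zero to a multiple $\tilde a_\ell$ of $\delta$. Call a link *soft* if $\tilde a_\ell\ne0$ and *rigid* otherwise. The heap lists the soft links. Let $k\ge1$ be their number, and define for the analysis
$$\rho=\tau\sum_{e\in E}C_e^\star/\sigma_e,\qquad R=\rho+k.$$
The quantity $\rho$ is the normalized primal gap. Lemmas 2.2 and 3.1 give $R\le3Z^3$ and $|\tilde a_\ell|\le3nQ$.

Define a vector $v$ on the arcs of $G'$. On an edge it is the current slack. On a link it starts at $-\tilde a_\ell$ and changes with the potential difference in $\mathcal D'$. Its initial value, and the vector with which we compare it, are
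$$v^0=(s^0,-\tilde a),\qquad v^\star=v^0+\tau\,d\bar z=(s^0+\tau C^\star,\ \tau a-\tilde a).$$
At all times $v-v^\star$ is a potential difference on $G'$. The link entries of $v^\star$ have magnitude at most $\delta$.

We drive the link entries of $v$ towards zero with increasing penalties. For an edge, define $f_e$ by $f_e(\sigma_e)=0$ and
$$f_e'(x)=\operatorname{sign}\!\big(1/\sigma_e-w(x)\big)\,\max\big\{|1/\sigma_e-w(x)|-\zeta/\sigma_e,\ 0\big\}.$$
This function is convex and nonnegative. It satisfies $f_e'\le1/\sigma_e$ and vanishes for $|x-\sigma_e|\le\zeta\sigma_e/2$.

Let $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-1/2$ otherwise. Put $\lambda_j=WB^{j-L}$. In stage $j$ we use the following penalties and weights.

| Arc | Penalty $f(x)$ | Weight $u(x)$ |
|---|---|---|
| edge $e$ | $f_e(x)$ | $\max\{1/\sigma_e,w(x)\}$ |
| soft link | $H(\lambda_jx)$ | $\lambda_j$ |
| rigid link | $0$ | $W$ |

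Let $F_j$ be the sum of the penalties. On every arc,
$$1/u\text{ is 1-Lipschitz},\qquad|f'(x)-f'(x')|\le u(x)u(x')|x-x'|.\tag{7}$$

An arc is *marked* if it is a soft link, or an edge reported since this doubling began. Reports on rigid links are ignored. The procedure evaluates gradients at an extrapolated point $y$. It keeps an estimate $\bar y$ of $y$, with capacities $u(\bar y)$ in $\mathcal D'$ and gradient $z\mapsto\langle\nabla F_j(\bar y),dz\rangle$.

> **Algorithm 2: Double**
>
> For $j=1,\dots,L$:
>
> 1. Set $p=v$ on marked arcs and $p=\sigma$ on unmarked edges. Set $\theta=\beta$. Throughout this stage, $p$ is fixed and $y$ denotes $p+(v-p)/\theta$.
> 2. While $\theta<1$, consult $\mathcal D'$. If its ratio is at least $\kappa_j/\alpha$, take a step of length $\theta\zeta$. Otherwise increase $\theta$ until an estimate must be updated or $\theta=1$.
>
> Finally, refresh all marked edges, restore the link capacities to $W$, and clear the gradient in $\mathcal D'$.

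On rigid links we set $p=v$ in the analysis only. Unmarked edges and rigid links are never enumerated. Increasing $\theta$ pulls $y$ towards $p$ without changing any stored potential.

### 4.3 Technical lemmas

**Lemma 4.2.** *Between steps, the estimates can be maintained so that $u(\bar y)|y-\bar y|\le2\zeta$ on all edges and soft links. If Double receives $J$ reports, this requires $O(L(k+J))$ data structure and heap operations.*

*Proof.* On an unmarked edge take $\bar y=\sigma_e$. Inequality (6) still holds there, so $|y-\sigma_e|\le2\zeta'\sigma_e/\beta=\zeta\sigma_e/50$.

To update a marked arc, read its current value $\hat v$. Define the prediction $\hat y(\theta)=p+(\hat v-p)/\theta$, set $\bar y$ to its current value, and reinsert the arc into $\mathcal D'$ with its new capacity and gradient. Put an alarm in a heap at the value of $\theta$ where $u(\bar y)|\hat y(\theta)-\bar y|$ reaches $\zeta$. Update each marked arc at the start of a stage, when it is reported, and when its alarm is reached. In the absence of a report, $u(\bar y)|y-\hat y|\le\zeta/50$. This proves the accuracy claim.

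To count alarms in a stage, sum $\left|\int_p^{\hat y}u(x)\,dx\right|$ over the marked arcs. The sum starts at zero and does not increase when $\theta$ increases. Between an update and its alarm, the corresponding term decreases by at least $\zeta/2$. The update at the alarm raises it by at most $\zeta/25$.

A step moves $y$ by at most $\zeta$ in the $u(\bar y)$-norm, so an update caused by a report raises the sum by at most $3\zeta$. There are therefore $O(J)$ alarms. At most $k+J$ arcs are updated at the start of each stage. ∎

Define
$$\|x\|_\circ=\sum_{e\in E}|x_e|/\sigma_e+W\sum_{\ell\text{ rigid}}|x_\ell|,\qquad\|x\|_{(j)}=\|x\|_\circ+\lambda_j\sum_{\ell\text{ soft}}|x_\ell|.$$
Let $v^j$ be the value of $v$ after stage $j$.

**Lemma 4.3.** *For $0\le j\le L$,*
$$F_j(v^j)\le(1+\alpha^{-2})R,\qquad\|v^j-v^\star\|_\circ\le3\alpha R/\kappa_j.\tag{8}$$
*Each stage takes at most $n^{o(1)}R$ steps.*

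*Proof.* For $j=0$, the edge penalties vanish and $\lambda_0|\tilde a_\ell|\le1$. Thus $F_0(v^0)\le k$. Also $\|v^0-v^\star\|_\circ\le\rho+2n^2W\delta\le R$.

Assume (8) for $j-1$. Since $|x|-1/2\le H(x)\le|x|$ and $\lambda_j=B\lambda_{j-1}$,
$$F_j(v^{j-1})\le3BR,\qquad\|v^{j-1}-v^\star\|_{(j)}\le4\alpha R/\kappa_{j-1}.\tag{9}$$

*A comparison point.* Put
$$q=p+(1-\beta)(v^\star-v^{j-1}).$$
Then $p-q$ is a potential difference. On arcs marked at the start of the stage, $q=(1-\beta)v^\star+\beta v^{j-1}$. We have $f_e(v_e^\star)\le\tau C_e^\star/\sigma_e$ on edges and $H(\lambda_jv_\ell^\star)\le1$ on soft links.

On an initially unmarked edge, $q_e$ equals $(1-\beta)\tau C_e^\star$ plus a number within $4\zeta'\sigma_e$ of $\sigma_e$. Hence $f_e(q_e)\le\tau C_e^\star/\sigma_e$ there. Convexity and (9) give
$$F_j(q)\le R+3R/B.\tag{10}$$

Every edge also satisfies
$$q_e\ge\sigma_e/2,\qquad|p_e-q_e|\le q_e/\beta.\tag{11}$$
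This is immediate for initially unmarked edges. For a marked edge, $f_e(p_e)\le2R$, and $f_e'\le-W/2$ on the negative axis. Thus $p_e\ge-4R/W\ge-\sigma_e/2$. Together with $v_e^\star\ge0.9\sigma_e$, this gives $q_e\ge\sigma_e/2$. The second inequality follows from $-q_e\le p_e\le q_e/\beta$.

*Control of the changing weights.* Let
$$\Delta=F_j(q)-F_j(y)-\langle\nabla F_j(y),q-y\rangle,$$
and let $\Delta_e\ge0$ be the contribution of edge $e$. Suppose its weight $u=u_e(y_e)$ exceeds $8/\sigma_e$. Then $y_e\le1/u$ and $f_e'(y_e)=(1+\zeta)/\sigma_e-u$. For $x\ge2/u$ we have $f_e'(x)-f_e'(y_e)\ge u/2$. By (11),
$$\Delta_e\ge(q_e-2/u)\,u/2\ge q_eu/4\ge\beta u|p_e-q_e|/4.$$
All other edges have weight at most $8/\sigma_e$. Consequently,
$$\|p-q\|_{u(y)}\le8\|v^{j-1}-v^\star\|_{(j)}+4\Delta/\beta.\tag{12}$$

*A Lyapunov function.* Define $\Lambda=\theta\,(F_j(y)-F_j(q))$. Initially $F_j(y)=F_j(v^{j-1})$, because both penalties vanish on unmarked edges. Thus $\Lambda\le3R/B$ at the start.

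While $\theta$ increases, the returned ratio is less than $\kappa_j/\alpha$. Theorem 2.1, Lemma 4.2 and (7) imply
$$|\langle\nabla F_j(y),dz\rangle|\le2\kappa_j\|dz\|_{u(y)}\quad\text{for all }z.$$
Since $dy/d\theta=(p-y)/\theta$ and $8\kappa_j\le\beta$, inequalities (9) and (12) yield
$$\frac{d\Lambda}{d\theta}=-\Delta+\langle\nabla F_j(y),p-q\rangle\le16\kappa_j\|v^{j-1}-v^\star\|_{(j)}\le64R/\alpha^3.$$

A step moves $y$ by at most $\zeta$ in the $u(\bar y)$-norm. By (7), it changes $F_j(y)$ by at most $-\zeta\kappa_j/\alpha+4\zeta^2$. It therefore decreases $\Lambda$ by at least $\theta\zeta\kappa_j/(2\alpha)$. Since $\Lambda\ge-F_j(q)$ throughout,
$$\sum_{\text{steps}}\theta\zeta\le\frac{2\alpha}{\kappa_j}\Big(R+\frac{6R}B+\frac{64R}{\alpha^3}\Big)\le\frac{2.5\,\alpha R}{\kappa_j}.\tag{13}$$
As $\theta\ge\beta$, this bounds the number of steps. By Lemma 4.2, the stage terminates.

At termination $y=v^j$, so $F_j(v^j)\le R+6R/B+64R/\alpha^3$. This proves the first part of (8). Each step moves $v$ by at most $\theta\zeta$ in $\|\cdot\|_\circ$. The second part follows from (13), the induction hypothesis, and $\kappa_j=\kappa_{j-1}/\alpha^4$. ∎

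**Proposition 4.4.** *Double takes at most $n^{o(1)}R$ steps. Its output satisfies*
$$s=s^0+\tau C^\star+dz+\eta,\qquad\|\eta\|_\infty\le Z^{-15},\tag{14}$$
*for a potential $z$ on the original graph, and*
$$\|s-s^0\|_{1/\sigma}\le4\alpha R/\kappa_L,\qquad\Phi(s)\le\Phi(s^0)+3k+2\rho/\alpha^2.\tag{15}$$

*Proof.* The vector $v^L-v^\star$ is the difference of a potential on $G'$. Since $\lambda_L=W$, (8) bounds each of its link entries by $Z^4/W$. Restricting that potential to the original vertices changes its difference across an edge by at most three link entries. This proves (14). The first part of (15) follows from (8) and $\|\tau C^\star\|_{1/\sigma}=\rho$.

We have $|\varphi'(x)+1/\sigma_e-f_e'(x)|\le\zeta/\sigma_e$ and $f_e(s_e^0)=0$. Integration gives
$$\Phi(s)-\Phi(s^0)\le\langle X^\star-1/\sigma,s-s^0\rangle+F_L(v^L)+\zeta\|s-s^0\|_{1/\sigma}.$$
Substitute (14) in the inner product. The term $\tau C^\star$ contributes exactly $-\rho$, and $\eta$ contributes at most 1. By (1), (6) and (8), the term $dz$ contributes at most
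$$3\kappa\|dz\|_{1/\sigma}\le3\kappa(3\alpha R/\kappa_L+1)\le10R/\alpha^3.$$
The total is at most $-\rho+1+(1+\alpha^{-2})R+15R/\alpha^3$, which is at most $3k+2\rho/\alpha^2$. ∎

## 5 Exact Optimal Transport

### 5.1 Algorithmic procedure

> **Algorithm 3: Exact OT**
>
> 1. Let $E$ contain all edges. Set $s_e=1/U$ and $\tau=0$. Run Center.
> 2. Construct or update $G'$ as in Section 3. Let $a_{\max}=\max_\ell|a_\ell|$.
> 3. If $a_{\max}=0$, find any plan supported on $E$ by maximum flow, divide it by $U$, and return it.
> 4. Set $\tau\leftarrow\max\{\tau,\delta/a_{\max}\}$.
> 5. Run Double, set $\tau\leftarrow2\tau$, run Center, and return to line 2.

An *iteration* is one execution of lines 4 and 5. We call a strict increase of $\tau$ in line 4 a *jump*. Write $\tau_t,k_t,\rho_t,R_t,\Phi_t$ for the values when Double is called in iteration $t$.

**Lemma 5.1.** *For every choice of the random orders, each call to Double starts from a valid centered state, and the assumptions of Lemma 3.2 hold. The algorithm stops after $O(n^2\log n)$ iterations and returns an optimal plan.*

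*Proof.* The initial state is valid with error $\|\eta\|_\infty\le1$, and Lemma 4.1 centers it. We continue by induction.

After a jump, all links satisfy $\tau|a_\ell|\le\delta$. By Lemma 3.1, leaving $s$ unchanged adds at most $3\delta$ to the error in Definition 1. Centering is unaffected. Double adds at most $Z^{-15}$ to the error. Increasing $\tau$ only weakens the first requirement of validity.

By Lemma 2.2 and (15), the output of Double satisfies $\Phi\le Z^4$ and $s\le Z^{16}$. Thus Lemma 4.1 applies as long as the accumulated error is at most 2.

For the iterations completed so far, validity and Lemma 2.2 give (3). Line 4 ensures $k_t\ge1$. Lemma 3.2 bounds their number by $O(n^2\log n)$. Including the next iteration, the error is at most $1+O(n^2Z^{-15}\log n)<2$. This closes the induction.

When $a_{\max}=0$, Lemma 3.1 gives $C=d\pi$ on $E$. All plans supported on $E$ then have the same cost, and $X^\star$ is one of them. ∎

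### 5.2 Complexity analysis

It remains to bound the normalized primal gaps. A single gap can be large, but it is paid for by the decrease of $\Phi$ in the preceding iteration.

**Lemma 5.2.** *Let $\Gamma=n^2\log n+\sum_tk_t$. Then $\sum_t\rho_t=O(\alpha\Gamma)$, and Center takes at most $n^{o(1)}\Gamma$ steps in total.*

*Proof.* Let $N_t$ be the number of steps of Center in iteration $t$, with $N_0$ for the initial call. Initially $\Phi=O(n^2\log n)$, and always $\Phi\ge-O(n^2\log n)$. Lemmas 2.3 and 4.1 and inequality (15) give
$$\kappa\zeta\sum_tN_t\le O(\alpha\Gamma)+\frac4\alpha\sum_t\rho_t.\tag{16}$$

Fix an iteration $t$, and let $M_t$ be the number of edges it deletes. Let $s^-$ and $s$ be the slacks at its start and end, both restricted to the surviving edges. By (14), and because Center only adds potential differences,
$$s-s^-=\tau_tC^\star+dz+\eta,\qquad\|\eta\|_\infty\le Z^{-15}.$$
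Put $\rho'=\tau_t\sum_eC_e^\star/s_e$, $x_e=s_e^-/s_e$ and $\chi(x)=x-1-\log x$. Both slack vectors are at least $1/(2U)$. Using (1) at $s$,
$$
\begin{aligned}
\Phi(s^-)-\Phi(s)&=\langle X^\star-1/s,s^--s\rangle+\sum_e\chi(x_e)\\
&\ge(1-2\kappa)\rho'-1+\sum_e\big(\chi(x_e)-2\kappa|x_e-1|\big).
\end{aligned}
$$
For $x\ge3$ we have $\chi(x)\ge(x-1)/3$. For $0<x\le3$ we have $|x-1|\le3\min\{1,|\log x|\}$. The last sum is therefore at least $-6\kappa\sum_e\min\{1,|\log x_e|\}$.

The quantity $\min\{1,|\log w(x)-\log w(x')|\}$ satisfies the triangle inequality and is at most $2w(x)|x-x'|$. Apply this to Double, using (15), and to the steps of Center, using Lemma 4.1. We obtain
$$\sum_e\min\{1,|\log x_e|\}\le9\alpha R_t/\kappa_L+2\zeta N_t.$$
Each deleted edge contributed at least $-\log2$ to $\Phi_t$, so $\Phi(s^-)\le\Phi_t+M_t$. Writing $\Phi_{t+1}=\Phi(s)$, we conclude that
$$(1-2\kappa)\rho'\le\Phi_t-\Phi_{t+1}+M_t+1+54R_t/\alpha^3+12\kappa\zeta N_t.\tag{17}$$

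If iteration $t+1$ has no jump, then $\tau_{t+1}=2\tau_t$, and (6) gives $\rho_{t+1}\le3\rho'$. In an iteration with a jump, including the first, take the plan $X$ from Lemma 2.2. Lemma 3.1 gives
$$\rho\le2\tau\langle X,C^\star\rangle=2\tau\langle X-X^\star,C-d\pi\rangle\le12U\delta\le1.$$

Now sum (17), noting that $\rho'\ge0$ in every iteration. The values of $\Phi$ telescope, and $\sum_tM_t\le n^2$. Together with (16), this gives
$$\sum_t\rho_t\le O(\alpha\Gamma)+O(1/\alpha)\sum_t\rho_t.$$
The last term can be absorbed on the left. Substituting back into (16) bounds the number of steps. ∎

### 5.3 Main result

*Proof of Theorem 1.1.* Lemma 5.1 proves that the returned plan is optimal. By Proposition 4.4 and Lemma 5.2, the two data structures take at most $n^{o(1)}\Gamma$ steps in total. Since $1/\zeta'=n^{o(1)}$, Theorem 2.1 and Lemma 4.2 give the same bound for the reports and the resulting operations.

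Lemma 3.2 gives $\mathbb E\,\Gamma\le n^{2+o(1)}$ and bounds the work of maintaining $G'$. The final maximum flow instance has $O(n^2)$ arcs and integer capacities at most $U$. Maximum flow with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in $m^{1+o(1)}$ time (van den Brand et al., 2023). This proves the bound for the plan.

For the potentials, let $n_1$ be the number of rows and put $M=n_1+1$. Run the algorithm again with integer row sums $MUr_i+1$ and column sums $MUc_j$, adding $n_1$ to the last column. The total mass is still polynomial in $n$.

Every plan for this instance has connected support. Indeed, the number of rows in a component avoiding the last column would be a multiple of $M$, and hence zero. This is impossible because all column sums are positive. Solving $dz=C$ on the support of the optimal plan therefore recovers an optimal dual solution, up to an additive constant.

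Let $S$ be any set of columns, and let $\mathcal N(S)$ be the set of rows joined to $S$ by edges with $(dz)_e=C_e$. Feasibility of the perturbed plan gives
$$MUc(S)\le MUr(\mathcal N(S))+n_1.$$
By integrality, $c(S)\le r(\mathcal N(S))$. Hall's condition shows that these tight edges also support a plan with the original marginals. By complementary slackness, $z$ is optimal for the original problem. ∎

**Remark 5.3.** The exponent 2 cannot be improved. With uniform marginals, distinguishing the all-ones cost matrix from one with a single zero requires $\Omega(n^2)$ entry queries, even with randomization.

**Remark 5.4.** The costs enter the algorithm only through signed sums along walks and through the scalar $\tau$. The path-following procedures receive the integers $\tilde a_\ell/\delta$, each of which has $O(\log n)$ bits.

## 6 Conclusion

OT with arbitrary real costs can be solved exactly in $n^{2+o(1)}$ expected arithmetic operations when the marginals have a polynomially bounded common denominator. For empirical measures, this removes the accuracy and the magnitude of the costs from the complexity bound while retaining the optimal exponent of $n$.

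Three questions remain. The first is whether the same bound holds for arbitrary real marginals, since our deletion rule relies on integrality. The second is whether the random orders in Section 3 can be avoided. The third is whether a simpler method can attain a comparable bound. The factor $n^{o(1)}$ here is large, and we make no claim about practical performance.
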